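# A short proof of the Frazier–Powell consistency theorem for sequential Bayesian sampling policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian information collection, measurements are chosen adaptively in preparation for a single final decision. Frazier and Powell proved that a measurement policy is consistent if, near every belief at which some measurement still has value, it keeps a probability bounded away from zero of choosing one that does. We give a short proof of their theorem under its original hypotheses. The proof makes two comparisons: the posterior mean is compared with a linear estimate, and the Bayes decision with a decision copied from an oracle. Each yields an explicit inequality. Together they replace the strong law of large numbers, the conditional Borel–Cantelli lemma, and the supermartingale argument of the original proof. The only martingale result needed is Lévy's upward theorem.

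**Key words.** Bayesian inference, sequential design, value of information, consistency, ranking and selection

**AMS subject classifications.** 62F15, 62L05, 62F07

## 1. Introduction

A sequential Bayesian information collection problem begins with a prior on an unknown parameter. An experimenter takes noisy measurements, choosing the type of each in the light of earlier results, and finally makes one decision and pays a loss. The measurement policy is called consistent if the expected loss tends to what it would be were all the sampling distributions known. An adaptive policy can fail to be consistent by settling on measurements that have nothing more to teach it. Frazier and Powell [5, Theorem 1] gave a local condition on the policy that excludes this failure. The purpose of this article is to prove their theorem more simply.

The proof in [5], the only one we know at this level of generality, works with the event that a measurement type is used infinitely often. On that event, the sampling distribution is reconstructed from the data by applying the strong law of large numbers, along the random sampling times, to a countable separating class. The value of learning that distribution is then shown to vanish, using martingales in two filtrations, an interchange of limits in $L^1$, and supermartingale convergence. Finally, the conditional Borel–Cantelli lemma links sample counts to the sampling probabilities that appear in the hypothesis.

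We replace these steps by two inequalities. The first, obtained by expanding a square, bounds the expected fall in a posterior variance directly in terms of the sampling probability. Sample counts and empirical frequencies therefore never appear. The second says that an experimenter who eventually learns a sampling distribution could copy an oracle who knew it earlier. It bounds the value of information by a quantity whose limit can be read off at once. We retain from [5] the framework and the brief concluding argument at the limiting belief, but we assume none of that paper's lemmas.

Both comparisons have antecedents. The martingale treatment of posterior limits goes back to Doob [3], and Easley and Kiefer [4] studied limiting beliefs under adaptive control. Measuring information by the expected fall in an uncertainty function is due to DeGroot [2]. Bect, Bachoc, and Ginsbourger [1] build on it to prove consistency of greedy designs for Gaussian processes. Closest in method to our first lemma is Kujala [10, section 2], who bounds a squared posterior spread by the one-step information gain and telescopes an entropy, assuming a compact parameter space and equicontinuous log-likelihoods. Closest in statement is Russo [11, Proposition 4], who shows, for one-dimensional exponential families and priors of bounded support, that an alternative is learned when its sampling probabilities have infinite sum. Bounding a posterior variance by the error of a linear estimate is a standard device of linear Bayes theory [9]. Our second comparison is in the spirit of the imitation principle of social learning [7].

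Section 2 describes the problem, and section 3 states the two comparisons. Section 4 states the theorem, section 5 illustrates it with the knowledge-gradient policy, and section 6 concludes. The two lemmas and the theorem are proved in the appendix.

## 2. Problem description

The model is that of [5], and we keep most of its notation.

**2.1. Sampling model.** The parameter $\theta$ has prior $Q_0$ on $\Theta\subseteq\mathbb R^d$. The set $\mathcal X$ of measurement types is finite. Given $\theta$, a measurement of type $x$ produces an observation in $\mathcal Y\subseteq\mathbb R^{d'}$ with the exponential family distribution
$$
G_x(dy)=\exp\big(\alpha(\theta;x)^T\gamma(y;x)-\zeta(\theta;x)\big)\,\nu(dy;x).
$$
For $C\subseteq\mathcal X$, let $\mathcal G_C$ be the $\sigma$-algebra generated by the random variables $G_x(B)$, with $x\in C$ and $B$ Borel. We write $\mathcal G_x$ for $\mathcal G_{\{x\}}$.

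The $t$th measurement has type $X_t$ and result $Y_t$. Let $\mathcal F_t$ be generated by the first $t$ pairs $(X_s,Y_s)$. Let $\mathcal F_\infty$ be generated by all of them and the null sets. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ for $t\le\infty$.

Given $\mathcal F_t$, the policy chooses type $x$ with an $\mathcal F_t$-measurable probability $\pi_t(x)$. The choice uses no further knowledge of $\theta$, and the result is a fresh draw from $G_x$. That is,
$$
\mathbb P\{X_{t+1}=x,\ Y_{t+1}\in B\mid\mathcal F_t,\theta\}=\pi_t(x)\,G_x(B). \tag{1}
$$

**2.2. Loss function and consistency.** The final decision $i$ belongs to a finite set $\mathcal I$ and incurs a nonnegative integrable loss $R_i=R(\theta;i)$. The posterior risk at time $t\le\infty$ is
$$
r_t=\min_i\mathbb E_t[R_i].
$$
The policy is *consistent* if
$$
\lim_{t\to\infty}\mathbb E[r_t]=r_*:=\mathbb E\Big[\min_i\mathbb E[R_i\mid\mathcal G_{\mathcal X}]\Big]. \tag{2}
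$$

## 3. Preliminary results

We use *Lévy's upward theorem* [12, Theorem 14.2]: if $Z$ is integrable and $(\mathcal H_t)$ is a filtration, then the variables $\mathbb E[Z\mid\mathcal H_t]$ are uniformly integrable and converge to $\mathbb E[Z\mid\bigvee_t\mathcal H_t]$ almost surely and in $L^1$. Relations between random variables are understood to hold almost surely.

**3.1. Mean-value parameterization of the posterior.** By Bayes' rule, every posterior belongs to one exponential family. In minimal form, its members have $Q_0$-densities $\exp(\beta(\vartheta)^T\tau-\Lambda(\tau))$, with $\beta:\Theta\to\mathbb R^l$. As in [5], the set $\{\Lambda<\infty\}$ is taken to be open, and the members are indexed by the mean $k$ of $\beta$. Let $\mathcal K$ be the set of these means, and let $\mathbb E^{(k)}$ denote expectation under the member with mean $k$.

The posterior at time $t$ then has index $K_t=\mathbb E_t[\beta(\theta)]\in\mathcal K$. A policy is a kernel $\Pi$ with $\pi_t(x)=\Pi(t,K_t,\{x\})$. Since $\Lambda$ is finite near $0$, the vector $\beta(\theta)$ is integrable, and Lévy's theorem gives
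$$
K_t\to K_\infty:=\mathbb E_\infty[\beta(\theta)]\in\operatorname{cl}(\mathcal K). \tag{3}
$$

**3.2. The value of information.** At belief $k$, the value of being told the sampling distributions of the types in $C$ is
$$
g(k;C)=\min_i\mathbb E^{(k)}[R_i]-\mathbb E^{(k)}\Big[\min_i\mathbb E^{(k)}[R_i\mid\mathcal G_C]\Big]\ge0 .
$$
Its domain $\operatorname{dom}(g)$ consists of the $k\in\mathcal K$ under which every $R_i$ is integrable. This set contains each $K_t$ almost surely, because $\mathbb E_t[R_i]<\infty$.

It helps to picture an oracle who knows $\mathcal F_t\vee\mathcal G_C$ and takes the first decision $J$, in some fixed order, that minimizes $\mathbb E[R_i\mid\mathcal F_t\vee\mathcal G_C]$. Conditioning the posterior on $\mathcal G_C$ is the same as conditioning on $\mathcal F_t\vee\mathcal G_C$. (This is elementary for a finite $\sigma$-algebra, and Lévy's theorem extends it to the countably generated $\mathcal G_C$.) At $k=K_t$, the definition therefore reads
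$$
g(K_t;C)=r_t-\mathbb E_t[R_J]. \tag{4}
$$

Iterating (1) shows that the law of the data given $\theta$ depends only on $(G_x)_{x\in\mathcal X}$. Thus $\mathcal F_t$ and $\theta$ are conditionally independent given $\mathcal G_{\mathcal X}$, and $\mathbb E[R_i\mid\mathcal F_t\vee\mathcal G_{\mathcal X}]=\mathbb E[R_i\mid\mathcal G_{\mathcal X}]$. Taking expectations in (4) with $C=\mathcal X$ gives
$$
\mathbb E[g(K_t;\mathcal X)]=\mathbb E[r_t]-r_*. \tag{5}
$$

The theorem uses the following assumption from [5]. It says that measurement types which become worthless separately also become worthless jointly.

**Assumption 1.** *For every sequence $(k_t)$ in $\operatorname{dom}(g)$ with a limit in $\operatorname{cl}(\mathcal K)$, if $g(k_t;\{x\})\to0$ for all $x\in\mathcal X$, then $g(k_t;\mathcal X)\to0$.*

**3.3. Two comparisons.** The next two lemmas hold for every policy and do not need Assumption 1. Fix $x\in\mathcal X$ and let
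$$
\Omega_x=\Big\{\sum_t\pi_t(x)=\infty\Big\}\in\mathcal F_\infty .
$$

The first lemma says that on $\Omega_x$, the distribution $G_x$ adds nothing to the data. It compares the posterior mean of $G_x(B)$ with a crude estimate, which raises the current mean by the current variance if the next measurement has type $x$ and falls in $B$.

**Lemma 1.** *For each Borel set $B$, the conditional variance $v_t$ of $G_x(B)$ given $\mathcal F_t$ satisfies*
$$
\mathbb E[v_{t+1}]\le\mathbb E[v_t]-\mathbb E[\pi_t(x)\,v_t^2]. \tag{6}
$$
*Consequently, $D\cap\Omega_x\in\mathcal F_\infty$ for every $D\in\mathcal F_\infty\vee\mathcal G_x$.*

On $\Omega_x$, an experimenter who has seen all the data can thus reproduce the decision that the oracle took at time $t$. The Bayes decision is at least as good as this copy, which gives the second lemma.

**Lemma 2.** *For every finite $t$,*
$$
g(K_t;\{x\})\le r_t-\mathbb E_t[r_\infty\mathbf 1_{\Omega_x}]. \tag{7}
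$$
*Consequently, $g(K_t;\{x\})\to0$ almost surely on $\Omega_x$.*

## 4. Sufficient conditions for consistency

Following [5], define
$$
\begin{aligned}
M_x&=\{k\in\operatorname{cl}(\mathcal K):\ g(k_t;\{x\})\to0\text{ for some sequence }k_t\to k\},\\
M_*&=\{k\in\operatorname{cl}(\mathcal K):\ g(k_t;\{x\})\to0\text{ for every sequence }k_t\to k\text{ and every }x\in\mathcal X\},
\end{aligned}
$$
where the sequences lie in $\operatorname{dom}(g)$. Let $A_k=\{x\in\mathcal X:k\in M_x\}$.

Thus $A_k$ consists of the types whose value can vanish as the belief approaches $k$, and $M_*$ consists of the beliefs at which every type's value must vanish. The condition of the theorem asks that, near a belief $k$ outside $M_*$, the policy not concentrate on $A_k$.

**Theorem 1** (Frazier and Powell [5]). *Let Assumption 1 hold. Let $\widetilde{\mathcal K}\subseteq\operatorname{cl}(\mathcal K)$ be a measurable set that almost surely contains $K_t$ for all $t\le\infty$. Suppose that for every $k\in\widetilde{\mathcal K}\setminus M_*$ there is a set $U\ni k$, open in $\operatorname{cl}(\mathcal K)$, with*
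$$
\limsup_{t\to\infty}\ \sup_{k'\in U\cap\widetilde{\mathcal K}\cap\mathcal K}\Pi(t,k',A_k)<1. \tag{8}
$$
*Then $K_\infty\in M_*$ almost surely, and the policy is consistent.*

The reason is that, by Lemma 2, every policy concentrates on $A_{K_\infty}$ in the limit. Condition (8) allows this only when $K_\infty\in M_*$.

A policy that always measures a type $X^\Pi(k')$ at belief $k'$ has $\Pi(t,k',A_k)=\mathbf 1_{\{X^\Pi(k')\in A_k\}}$. We therefore also recover [5, Corollary 1].

**Corollary 1.** *For such a policy, Theorem 1 holds with (8) replaced by the requirement that $X^\Pi(k')\notin A_k$ for all $k'\in U\cap\widetilde{\mathcal K}\cap\mathcal K$.*

## 5. Application to ranking and selection

This section is not needed for the proof of Theorem 1. It shows that the hypotheses can also be checked briefly for the knowledge-gradient policy of [8, 6], whose consistency was proved in [6] and again in [5].

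Let $\mathcal X=\mathcal I=\{1,\dots,d\}$ with $d\ge2$. A measurement of type $x$ is normal with mean $\theta_x$ and known precision $\lambda_x>0$. The prior has independent nondegenerate normal components, and $R_i=\max_j\theta_j-\theta_i$. The belief with means $\mu_i$ and standard deviations $\sigma_i$ has index $k=\big(\lambda_i\mu_i,\,-\lambda_i(\mu_i^2+\sigma_i^2)/2\big)_i$. This identifies $\operatorname{cl}(\mathcal K)$ homeomorphically with the set of pairs $(\mu,\sigma)\in\mathbb R^d\times[0,\infty)^d$. The set $\mathcal K=\operatorname{dom}(g)$ corresponds to the pairs with every $\sigma_i>0$.

**5.1. Analysis of the sampling model.** For independent standard normal variables $Z_i$, put
$$
h(\mu,s)=\mathbb E\Big[\max_i W_i\Big]-\max_i\mu_i,\qquad W_i=\mu_i+s_iZ_i .
$$
The function $h$ is Lipschitz, and $h(\mu,0)=0$. It is positive when $s\ne0$. Indeed, if $j$ maximizes $\mu_j$, then $h(\mu,s)=\mathbb E[\max_i(W_i-W_j)]$. The integrand is nonnegative, and some $W_i-W_j$ is a nondegenerate normal variable.

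By independence, $g(k;C)=h(\mu,\sigma\mathbf 1_C)$, where the product is taken coordinatewise. Hence $A_k=\{x:\sigma_x=0\}$ and $M_*=\{k:\sigma=0\}$, and Assumption 1 holds.

**5.2. The knowledge-gradient policy.** This policy measures a type that maximizes the value of one more observation,
$$
\nu_x^{KG}(k)=h\big(\mu,\tilde\sigma_x\mathbf 1_{\{x\}}\big),\qquad \tilde\sigma_x=\sigma_x^2\big/\sqrt{\sigma_x^2+1/\lambda_x}.
$$

**Theorem 2** ([6]). *In this model, every policy that maximizes $\nu_x^{KG}$ is consistent.*

*Proof.* Take $\widetilde{\mathcal K}=\operatorname{cl}(\mathcal K)$. Given $k\notin M_*$, choose $x\notin A_k$ and let
$$
U=\{k'\in\operatorname{cl}(\mathcal K):\ \nu_x^{KG}(k')>\nu_y^{KG}(k')\text{ for all }y\in A_k\}.
$$
By the properties of $h$, this set is open and contains $k$. On it the policy never chooses from $A_k$, so (8) holds. ∎

## 6. Conclusion

The Frazier–Powell theorem follows from inequalities (6) and (7) and Lévy's theorem. Each inequality records that a Bayes procedure does at least as well as an explicit competitor. Neither requires continuity of the loss or of the value of information. The exponential family serves only to supply the convergent coordinates $K_t$ in which the condition on the policy is stated.

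## Appendix

**Proof of Lemma 1.** Write $G=G_x(B)$, $m_t=\mathbb E_t[G]$, and $\pi_t=\pi_t(x)$. Let $\xi$ be the indicator of $\{X_{t+1}=x,\ Y_{t+1}\in B\}$. By (1),
$$
\mathbb E_t[(G-m_t)\xi]=\pi_t\,\mathbb E_t[(G-m_t)G]=\pi_tv_t,
\qquad
\mathbb E_t[\xi^2]\le\pi_t .
$$
Among $\mathcal F_{t+1}$-measurable estimates of $G$, the posterior mean has the least mean squared error. Comparing it with $m_t+v_t\xi$ gives
$$
\mathbb E[v_{t+1}]\le\mathbb E\big[(G-m_t-v_t\xi)^2\big]\le\mathbb E\big[v_t-2\pi_tv_t^2+\pi_tv_t^2\big],
$$
which is (6).

Summing (6) shows that $\sum_t\pi_tv_t^2$ has finite mean, so it is finite almost surely. By Lévy's theorem, $v_t=\mathbb E_t[G^2]-m_t^2\to v_\infty$. Since $\sum_t\pi_t=\infty$ on $\Omega_x$, we must have $v_\infty=0$ there. Thus
$$
\mathbb E\big[\mathbf 1_{\Omega_x}(G-m_\infty)^2\big]=\mathbb E[\mathbf 1_{\Omega_x}v_\infty]=0,
$$
and $G$ agrees almost surely on $\Omega_x$ with the $\mathcal F_\infty$-measurable variable $m_\infty$.

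The events $D$ with $D\cap\Omega_x\in\mathcal F_\infty$ form a $\sigma$-algebra containing $\mathcal F_\infty$. We have just shown that it contains every event $\{G_x(B)\le c\}$, and these generate $\mathcal G_x$. ∎

**Proof of Lemma 2.** Let $J$ be the oracle's decision in (4) with $C=\{x\}$. The events $D_i=\{J=i\}\cap\Omega_x$ partition $\Omega_x$, and they belong to $\mathcal F_\infty$ by Lemma 1. Since losses are nonnegative,
$$
\mathbb E_\infty[R_J]\ge\mathbb E_\infty\Big[\sum_i\mathbf 1_{D_i}R_i\Big]=\sum_i\mathbf 1_{D_i}\mathbb E_\infty[R_i]\ge r_\infty\mathbf 1_{\Omega_x}.
$$
Applying $\mathbb E_t$ and using (4) gives (7). By Lévy's theorem, the right side of (7) tends to $r_\infty-r_\infty\mathbf 1_{\Omega_x}$, which is zero on $\Omega_x$. The left side is nonnegative, so it too tends to zero there. ∎

**Proof of Theorem 1.** Outside one null set, (3) holds, the conclusion of Lemma 2 holds for every $x$, all the $K_t$ with $t$ finite lie in $\widetilde{\mathcal K}\cap\operatorname{dom}(g)$, and $K_\infty\in\widetilde{\mathcal K}$. Fix an outcome outside that set, and write $k=K_\infty$.

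If $\sum_t\pi_t(x)=\infty$, then $g(K_t;\{x\})\to0$, so the sequence $(K_t)$ shows that $x\in A_k$. Hence $\pi_t(x)\to0$ for each of the finitely many $x\notin A_k$, and
$$
\Pi(t,K_t,A_k)\to1 .
$$
Every neighborhood $U$ of $k$ contains $K_t$ for all large $t$, so none satisfies (8). Therefore $k\in M_*$. The definition of $M_*$ gives $g(K_t;\{x\})\to0$ for every $x$, and Assumption 1 gives $g(K_t;\mathcal X)\to0$.

For any fixed $i$ we have $0\le g(K_t;\mathcal X)\le\mathbb E_t[R_i]$, so the variables $g(K_t;\mathcal X)$ are uniformly integrable. Their expectations therefore tend to zero, and (5) gives (2). ∎
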